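# A Sample Size Threshold for Inference on Multisample, High-Dimensional Mean Vectors Under Fewer Than Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study how far the moment conditions of Aoshima and Yata (2015) for multisample mean vectors can be relaxed. We keep their eigenvalue condition and bound only the $q$th moment of the standardized inner product of two observations from the same population. For one population, any $q>2$ is known to give asymptotic normality, however slowly the sample size grows. We show that this fails for two populations whenever $q<4$. For $8/3\le q\le 4$ and a fixed number of populations with diverging sample sizes $n_i$, we prove that asymptotic normality holds throughout the class if and only if $n_in_j/p^{\min\{1/2,\,2-q/2\}}\to\infty$ for all $i\neq j$, where $p$ is the dimension. The same condition is necessary and sufficient for the studentized statistic, and for the existence of any ratio-consistent variance estimator. For $2<q<8/3$, we give upper and lower bounds that do not match. The lower bounds come from two binary populations that share a covariance matrix and yet produce mutually orthogonal samples. Finally, we give consequences for tests and for sample size determination.

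## 1 Introduction

In high-dimension, low-sample-size (HDLSS) data, the dimension $p$ can exceed the sample size by orders of magnitude. One therefore wants limit theorems that place no restriction on how the two are related. Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations, where $k$ is fixed and $\pi_i$ has mean vector $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i\ne\boldsymbol O$. We write $\lambda_{i1}$ for the largest eigenvalue of $\boldsymbol\Sigma_i$. The target of inference is $\boldsymbol\mu=\sum_i b_i\boldsymbol\mu_i$ for fixed, nonzero $b_i$s.

From $\pi_i$ we observe i.i.d. vectors $\boldsymbol x_{i1},\dots,\boldsymbol x_{in_i}$ ($n_i\ge4$), with sample mean $\bar{\boldsymbol x}_i$ and unbiased sample covariance matrix $\boldsymbol S_i$. The populations and sample sizes depend on $p$. All limits are taken as $p\to\infty$ with $n_i\to\infty$, $i=1,\dots,k$, and "$\Rightarrow$" stands for convergence in distribution.

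Let $\boldsymbol T_{\mathbf n}=\sum_ib_i\bar{\boldsymbol x}_i$, $\widehat\Sigma_{\mathbf n}=\sum_ib_i^2\mathrm{tr}(\boldsymbol S_i)/n_i$ and
$$U=\|\boldsymbol T_{\mathbf n}-\boldsymbol\mu\|^2-\widehat\Sigma_{\mathbf n}.$$
Then $U$ has mean zero and variance
$$K=2\sum_{i=1}^k\frac{b_i^4\mathrm{tr}(\boldsymbol\Sigma_i^2)}{n_i(n_i-1)}+4\sum_{i<j}\frac{b_i^2b_j^2\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)}{n_in_j}.$$
An unbiased estimator $\widehat K$ results from replacing $\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)$ with $\mathrm{tr}(\boldsymbol S_i\boldsymbol S_j)$, and $\mathrm{tr}(\boldsymbol\Sigma_i^2)$ with the extended cross-data-matrix estimator of Yata and Aoshima (2013),
$$W_i=\frac{2n_{(1)}n_{(2)}}{n_i(n_i-1)(n_{(1)}-1)(n_{(2)}-1)}\sum_{s<t}\{(\boldsymbol x_{is}-\bar{\boldsymbol x}_{(1)st})^T(\boldsymbol x_{it}-\bar{\boldsymbol x}_{(2)st})\}^2 .$$
Here, for each $s<t$, a nonrandom rule divides the $i$th sample into a part of size $n_{(1)}=\lceil n_i/2\rceil$ containing $\boldsymbol x_{is}$ and a part of size $n_{(2)}=n_i-n_{(1)}$ containing $\boldsymbol x_{it}$. The means of the two parts are $\bar{\boldsymbol x}_{(1)st}$ and $\bar{\boldsymbol x}_{(2)st}$.

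Statistics of this type were studied by Bai and Saranadasa (1996), Chen and Qin (2010) and Aoshima and Yata (2011). Aoshima and Yata (2015) worked with the following assumptions, which are their (A-v), (A-v') and (A-vi). Below, $\boldsymbol\varepsilon_i$ and $\boldsymbol\varepsilon_i'$ are independent copies of $\boldsymbol x_{i1}-\boldsymbol\mu_i$.

**(A-i)** $\boldsymbol\varepsilon_i=\boldsymbol\Gamma_i\boldsymbol w_i$, where $\boldsymbol w_i=(w_{is})$ has mean zero, identity covariance matrix and uniformly bounded fourth moments, with $E(w_{is}^2w_{it}^2)=1$ and $E(w_{is}w_{it}w_{iu}w_{iv})=0$ for $s\ne t,u,v$;

**(A-ii)** $\mathrm{Var}\{(\boldsymbol\varepsilon_i^T\boldsymbol\varepsilon_j')^2\}=O\{\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j)^2\}$ and $\mathrm{Var}(\boldsymbol\varepsilon_i^T\boldsymbol\Sigma_j\boldsymbol\varepsilon_i)=O\{\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_j\boldsymbol\Sigma_i\boldsymbol\Sigma_j)\}$ for all $i,j$;

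**(A-iii)** $\lambda_{i1}/\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}\to0$ for all $i$.

**Theorem 1** (Aoshima and Yata 2015) *Under* (A-iii) *and either* (A-i) *or* (A-ii), *we have*
$$U/K^{1/2}\Rightarrow N(0,1)\qquad\text{and}\qquad U/\widehat K^{1/2}\Rightarrow N(0,1).\tag{1}$$

They showed that (A-i) implies (A-ii). A natural further relaxation is the following condition, with constants $q\in(2,4]$ and $M\ge1$. It concerns each population separately.

**(A-iv)** $E|\boldsymbol\varepsilon_i^T\boldsymbol\varepsilon_i'|^q\le M\,\mathrm{tr}(\boldsymbol\Sigma_i^2)^{q/2}$ for all $i$.

For one population this relaxation costs nothing, by Corollary 2.6 of Xu et al. (2014).

**Theorem 2** (Xu et al. 2014) *Let $k=1$. Under* (A-iii) *and* (A-iv) *for some $q>2$, we have $U/K^{1/2}\Rightarrow N(0,1)$.*

For $k=2$, Wang and Xu (2022) found all limit laws of $U/K^{1/2}$ without (A-iii). They assumed a fourth-moment inequality for quadratic forms, which implies (A-iv) with $q=4$. Huang et al. (2023) treated general U-statistics with fewer than four moments. Their conditions are on the whole kernel, so in a two-sample problem they involve products between the populations. Wang (2026) gave an obstruction caused by the diagonal terms of the squared sample mean, which are absent from $U$. To our knowledge, it has not been determined whether Theorem 2 extends to $k\ge2$.

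In this paper, we show that it does not, and that the price is a sample size growing as a power of $p$. In Section 2, we give a sufficient sample size and state that it is also necessary when $q\ge8/3$. In Section 3, we construct the populations behind the necessity and find their limit laws. In Section 4, we give a lower bound that applies to all procedures for estimating $\mathrm{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)$. Finally, in Section 5, we apply the results to the test of $\boldsymbol\mu=\boldsymbol0$ and to sample size determination. The proofs are in the Appendix.

## 2 Asymptotic Normality Under Populationwise Conditions

Let $\rho_i=\mathrm{tr}(\boldsymbol\Sigma_i)^2/\mathrm{tr}(\boldsymbol\Sigma_i^2)$, so that $1\le\rho_i\le p$. Define
$$\gamma=\gamma(q)=\begin{cases}5/2-3q/4&\text{if }2<q\le8/3,\\ 1/2&\text{if }8/3\le q\le3,\\ 2-q/2&\text{if }3\le q\le4.\end{cases}$$
We consider the following condition on the sample sizes:

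**(A-v)** $n_in_j/(\rho_i\rho_j)^{\gamma/2}\to\infty$ for all $i\ne j$.

**Theorem 3** *Assume* (A-iii) *to* (A-v). *Then, $\widehat K/K=1+o_p(1)$ and Eq.* 1 *holds.*

Let $\widehat T_{\mathbf n}=\|\boldsymbol T_{\mathbf n}\|^2-\widehat\Sigma_{\mathbf n}$.

**Corollary 1** *Assume* (A-iii) *to* (A-v) *and $\sum_i\boldsymbol\mu^T\boldsymbol\Sigma_i\boldsymbol\mu/n_i=o(K)$. Then, $(\widehat T_{\mathbf n}-\|\boldsymbol\mu\|^2)/\widehat K^{1/2}\Rightarrow N(0,1)$.*

*Remark 1* Condition (A-v) is automatic when $k=1$ or $q=4$. For $q=4$, (A-iv) is the first half of (A-ii) with $i=j$. Hence Theorem 3 contains Theorems 1 and 2, and the rest of (A-ii) can be dropped.

Our main result is that (A-v) cannot be improved when $q\ge8/3$.

**Theorem 4** *Fix $k\ge2$, $q\in[8/3,4]$ and $M\ge9$, and let the sequences $n_i\to\infty$ be given. Let $\mathcal C$ be the class of all sequences of populations satisfying* (A-iii) *and* (A-iv). *Then, the following are equivalent:*

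*(i) $n_in_j/p^{\gamma}\to\infty$ for all $i\ne j$;*

*(ii) $U/K^{1/2}\Rightarrow N(0,1)$ for every member of $\mathcal C$;*

*(iii) $U/\widehat K^{1/2}\Rightarrow N(0,1)$ for every member of $\mathcal C$;*

*(iv) there is an estimator $\widetilde K$ such that $\widetilde K/K=1+o_p(1)$ for every member of $\mathcal C$.*

With a common sample size $n$, the requirements are as follows.

| Order in (A-iv) | One population | Two or more populations |
|---|---|---|
| $q=4$ | $n\to\infty$ | $n\to\infty$ |
| $3\le q<4$ | $n\to\infty$ | $n/p^{1-q/4}\to\infty$ |
| $8/3\le q\le3$ | $n\to\infty$ | $n/p^{1/4}\to\infty$ |

*Remark 2* The class $\mathcal C$ grows as $q$ decreases. Thus, for $2<q<8/3$, each of (ii) to (iv) requires $n_in_j/p^{1/2}\to\infty$ and follows from $n_in_j/p^{5/2-3q/4}\to\infty$. We have not determined the exact order in this range. In any case, $q=4$ is the smallest order in (A-iv) at which Eq. 1 holds for $k\ge2$ with no relation between the $n_i$s and $p$.

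## 3 Two Populations with Orthogonal Samples

In our example, the second population is obtained from the first by reversing the signs of some variables.

**Theorem 5** *Let $m$ be a power of two, and let $r\ge16m^2$ be such that $r/m$ is a power of four. Then, there are a symmetrically distributed random vector $\boldsymbol w\in\{-1,1\}^r$ with $\mathrm{Var}(\boldsymbol w)=\boldsymbol I_r$, and a nonrandom diagonal matrix $\boldsymbol D$ with diagonal entries $\pm1$, having the following properties. For an independent copy $\boldsymbol w'$, put $g=\boldsymbol w^T\boldsymbol w'/r^{1/2}$ and $h=\boldsymbol w^T\boldsymbol D\boldsymbol w'/r^{1/2}$. Then,*

*(i) $E|g|^q\le8+4mr^{q/2-2}$ for all $q\in[2,4]$;*

*(ii) either $h=0$ or $h^2\ge m$, and $P(h^2=m)\ge(1-4/m)/m$.*

The standardized inner product within either of the populations $\boldsymbol w$ and $\boldsymbol D\boldsymbol w$ has the law of $g$. Therefore, for $q\in[8/3,4]$,
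$$m\le r^{\gamma}/4\quad\Longrightarrow\quad r\ge16m^2\ \text{ and both populations satisfy (A-iv) with }M=9.\tag{2}$$
On the other hand, $E(\boldsymbol v^T\boldsymbol D\boldsymbol w)^2=r$ for every $\boldsymbol v$ in the support of $\boldsymbol w$. For such $\boldsymbol v$, (ii) and Markov's inequality give
$$P(\boldsymbol v^T\boldsymbol D\boldsymbol w\ne0)\le1/m.\tag{3}$$
Thus, when $n_1n_2=o(m)$, the two samples span orthogonal subspaces with probability tending to one, although both covariance matrices equal $\boldsymbol I_r$.

The construction is as follows. Write $r=2^c$ and $r/(4m)=2^d$. Then $d$ is even, $2^d\ge4m$ and $c\le2d$. Let $\mathbb F$ be the field with $2^d$ elements and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ its trace. Put
$$\beta(x,y)=\mathrm{Tr}(xy)+\mathrm{Tr}(x)\mathrm{Tr}(y).$$
Since $\beta(x,x)=0$, there is a quadratic form $Q:\mathbb F\to\mathbb F_2$ whose polar form $Q(x+y)+Q(x)+Q(y)$ is $\beta$. We index the $r$ variables by $v\in V=\mathbb F_2^c$. Given $\mathbb F_2$-linear maps $A,B:V\to\mathbb F$, let $Q_a(v)=Q(aAv+Bv)$ for $a\in\mathbb F$, and set
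$$\boldsymbol w=\big((-1)^{Q_a(v)+\ell(v)}\big)_{v\in V},\qquad \boldsymbol D=\mathrm{diag}\big((-1)^{Q_0(v)}\big)_{v\in V}.\tag{4}$$
Here, $a$ is uniform on $\mathbb F$, and $\ell$ is an independent, uniformly chosen affine function from $V$ to $\mathbb F_2$. We show in the Appendix that some fixed pair $(A,B)$ has the required properties.

*Remark 3* The use of binary quadratic forms with nondegenerate differences to obtain small inner products goes back to Kerdock (1972), and $\beta$ is borrowed from the standard construction of Kerdock sets; see Calderbank et al. (1997). The additional feature needed here is that $Q_a+Q_{a'}+Q_0$ always has low rank. The special role of the even exponent four parallels the Hardy–Littlewood majorant problem; see Green and Ruzsa (2004) and Mockenhaupt and Schlag (2009).

*Remark 4* The example is close to satisfying (A-i). The entries of $\boldsymbol w$ are $\pm1$, and the product of those indexed by $v_1,\dots,v_4$ has mean zero unless $v_1+\dots+v_4=0$. Hence only the last requirement in (A-i) can fail, and only for a proportion at most $1/(r-3)$ of the quadruples of distinct indices.

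*Remark 5* When $n_1=n_2$, one might try to apply Theorem 2 to the paired differences. This fails because (A-iv) is not preserved under sums of independent vectors. By the conditional Jensen inequality, the constant in (A-iv) for the population $\boldsymbol w-\boldsymbol D\boldsymbol w'$ is at least $2^{-q}E|h|^q\ge2^{-q}m^{q/2-1}$.

We now give the limit laws. Let $k=2$ and $r\le p$. Append $p-r$ zeros to the vectors, and take
$$\pi_1:\ \boldsymbol\mu_1+(n_1^{1/2}/b_1)\boldsymbol w,\qquad\pi_2:\ \boldsymbol\mu_2+(n_2^{1/2}/b_2)\boldsymbol D\boldsymbol w.\tag{5}$$
The scalar factors only balance the two samples. They can be omitted when $n_1=n_2$ and $|b_1|=|b_2|$.

**Theorem 6** *Consider Eq.* 5 *with $(m,r)$ as in Theorem* 5. *Assume $n_1n_2/m\to\omega\in(0,\infty)$. Then,*
$$\Big(\frac U{K^{1/2}},\ \frac{\widehat K}K\Big)\Rightarrow\Big(\frac{Z+\omega^{-1/2}(N_+-N_-)}{\sqrt2},\ \frac{1+(N_++N_-)/\omega}2\Big),$$
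*where $Z$ is standard normal, $N_+$ and $N_-$ are Poisson with mean $\omega/2$, and the three are independent. Neither $U/K^{1/2}$ nor $U/\widehat K^{1/2}$ has a normal limit. If instead $n_1n_2/m\to0$, the pair converges in distribution to $(Z/\sqrt2,\,1/2)$.*

## 4 Estimation of $\mathrm{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)$

By Theorem 3 with $k=1$, each $W_i$ is ratio-consistent under (A-iii) and (A-iv). The difficulty in estimating $K$ therefore lies in $\mathrm{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)$. We show that, below the threshold, no procedure can tell its largest possible value from zero.

Let $q\in[8/3,4]$ and let $m\le p^\gamma/12$ be a power of two. Let $r$ be the integer in $(p/8,p/2]$ for which $r/m$ is a power of four. Since $\gamma\le1/2$, we have $m\le r^\gamma/4$. Consider the pairs of zero-mean populations that satisfy (A-iv) with $M=9$ and whose covariance matrices are orthogonal projections of rank $r$. Let $\mathcal P_0$ consist of the pairs with $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$, and $\mathcal P_1$ of those with $\boldsymbol\Sigma_1\boldsymbol\Sigma_2=\boldsymbol O$.

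**Theorem 7** *Assume $n_1\le m$. Then, every test $\varphi\in[0,1]$ based on the two samples satisfies*
$$\sup_{\mathcal P_0}E(\varphi)+\sup_{\mathcal P_1}E(1-\varphi)\ge\Big(1-\frac{n_1}m\Big)^{n_2}\ge1-\frac{n_1n_2}m.$$

Taking $m$ as large as possible, we see that no test is asymptotically better than guessing, in the worst case, when $n_1n_2=o(p^\gamma)$.

*Remark 6* This order is attained. Under (A-iii) to (A-v),
$$\frac{\mathrm{tr}(\boldsymbol S_1\boldsymbol S_2)}{(W_1W_2)^{1/2}}=\frac{\mathrm{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)}{\{\mathrm{tr}(\boldsymbol\Sigma_1^2)\mathrm{tr}(\boldsymbol\Sigma_2^2)\}^{1/2}}+o_p(1).$$
To see this, rescale the populations so that $\mathrm{tr}(\boldsymbol\Sigma_i^2)=n_i^2$, which changes neither the assumptions nor the two ratios. Then $K$ is bounded, and the claim follows from Theorem 3 applied to the pair and to each population.

## 5 Applications

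### 5.1 Test of $\boldsymbol\mu=\boldsymbol0$

The test of Aoshima and Yata (2015, Section 4.3) rejects $\boldsymbol\mu=\boldsymbol0$ when $\widehat T_{\mathbf n}/\widehat K^{1/2}>z_\alpha$, where $z_\alpha$ is the upper $\alpha$ point of $N(0,1)$.

**Corollary 2** *In the setting of Theorem* 4, *if* (i) *holds, the size of the test tends to $\alpha$ for every member of $\mathcal C$ with $\boldsymbol\mu=\boldsymbol0$. If* (i) *fails, there are such a member and an $\alpha\in(0,1/2)$ for which the upper limit of the size exceeds $\alpha$.*

### 5.2 Sample Size Determination

Let $\delta>0$ and $\alpha\in(0,1/2)$. The given-bandwidth confidence region of Aoshima and Yata (2011, 2015) covers $\boldsymbol\mu$ exactly when $|U|\le\delta$. Their rule for the sample sizes is
$$n_i\ge C_i=\frac{\sqrt2z_{\alpha/2}}\delta|b_i|\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/4}\sum_{j=1}^k|b_j|\mathrm{tr}(\boldsymbol\Sigma_j^2)^{1/4}+1.\tag{6}$$
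Under (A-i) and (A-iii), they proved that the asymptotic coverage is at least $1-\alpha$ whenever $\delta=o\{\min_i\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}\}$. With fewer moments, the range of valid bandwidths shrinks.

**Corollary 3** *(i) Assume* (A-iii), (A-iv) *and $\delta=o\{\min_i\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}\rho_i^{-\gamma/2}\}$. Then, $\liminf P(|U|\le\delta)\ge1-\alpha$ for nonrandom $n_i$s satisfying Eq.* 6. *For identity covariance matrices, the condition on $\delta$ reads $\delta=o(p^{(1-\gamma)/2})$.*

*(ii) Let $q\in[8/3,4)$, $k=2$ and $(b_1,b_2)=(1,-1)$. As $p$ runs through the powers of four, there are populations with $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=\boldsymbol I_p$ satisfying* (A-iv) *with $M=9$, and bandwidths $\delta$ of exact order $p^{(1-\gamma)/2}$, such that the sizes $n_i=\lceil C_i\rceil$ give*
$$\lim P(|U|>\delta)\ge\frac1{4z_{\alpha/2}^2}\exp\Big(-\frac1{2z_{\alpha/2}^2}\Big).\tag{7}$$

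For $\alpha=0.05$, $0.01$ and $0.001$, the right side of Eq. 7 is about $0.057$, $0.035$ and $0.022$. As $\alpha\to0$, it decreases only like $1/\{8\log(1/\alpha)\}$.

## Appendix

Let $F_i=\mathrm{tr}(\boldsymbol\Sigma_i^2)^{1/2}$, $\boldsymbol y_i=\boldsymbol\varepsilon_i/F_i^{1/2}$, $\boldsymbol y_i'=\boldsymbol\varepsilon_i'/F_i^{1/2}$ and $h_{ij}=\boldsymbol y_i^T\boldsymbol y_j'$. Then $E\|\boldsymbol y_i\|^2=\rho_i^{1/2}$ and $E(h_{ij}^2)\le1$. We write $I(\cdot)$ for the indicator function.

Number all the observations consecutively. If the $s$th observation $\boldsymbol x$ comes from $\pi_i$, put $\boldsymbol u_s=(\boldsymbol x-\boldsymbol\mu_i)/F_i^{1/2}$. Expanding $U$ gives
$$\frac U{K^{1/2}}=\sum_{s<t}\xi_{st},\qquad\xi_{st}=\frac{\kappa_{ij}\,\boldsymbol u_s^T\boldsymbol u_t}{(n_in_j)^{1/2}}\quad\text{for $s$ from $\pi_i$ and $t$ from $\pi_j$},\tag{8}$$
where $\kappa_{ii}=2b_i^2F_i/\{(n_i-1)K^{1/2}\}$, and $\kappa_{ij}=2b_ib_j\{F_iF_j/(n_in_jK)\}^{1/2}$ for $i\neq j$. We have $\sum_{s<t}E(\xi_{st}^2)=1$. Also $|\kappa_{ij}|\le2$, because $K\ge2b_i^4F_i^2/\{n_i(n_i-1)\}$ for each $i$.

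**Lemma 1** *Assume* (A-iv). *Then, for all $i,j$ and every Borel set $\mathcal A$,*
$$E\{h_{ij}^2I(\boldsymbol y_i\in\mathcal A)\}\le M^{1/q}P(\boldsymbol y_i\in\mathcal A)^{1-2/q}.\tag{9}$$
*If* (A-v) *also holds, then for all $i,j$ and every $\tau>0$,*
$$E\{h_{ij}^2I(h_{ij}^2>\tau n_in_j)\}\to0.\tag{10}$$

*Proof* Let $\boldsymbol\Omega=E\{\boldsymbol y_i\boldsymbol y_i^TI(\boldsymbol y_i\in\mathcal A)\}$. The left side of Eq. 9 is $\mathrm{tr}(\boldsymbol\Omega\boldsymbol\Sigma_j)/F_j\le\mathrm{tr}(\boldsymbol\Omega^2)^{1/2}$. By Hölder's inequality,
$$\mathrm{tr}(\boldsymbol\Omega^2)=E\{h_{ii}^2I(\boldsymbol y_i\in\mathcal A,\ \boldsymbol y_i'\in\mathcal A)\}\le M^{2/q}P(\boldsymbol y_i\in\mathcal A)^{2(1-2/q)}.$$
This proves Eq. 9.

For $i=j$, Eq. 10 is immediate from (A-iv). Let $i\ne j$. If $8/3<q<3$, we may replace $q$ with $8/3$, since (A-iv) remains true and $\gamma$ is unchanged. So it suffices to treat $q\ge3$ and $q\le8/3$.

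Fix $L>1$ and let
$$\mathcal A_i=\{\boldsymbol v:\ \|\boldsymbol v\|^2\le L\rho_i^{1/2},\ E|\boldsymbol v^T\boldsymbol y_i|^q\le L\}.$$
Markov's inequality gives $P(\boldsymbol y_i\notin\mathcal A_i)\le(1+M)/L$. Put $\boldsymbol x=\boldsymbol y_iI(\boldsymbol y_i\in\mathcal A_i)$ and $\boldsymbol z=\boldsymbol y_j'I(\boldsymbol y_j'\in\mathcal A_j)$, and let $\boldsymbol x',\boldsymbol z'$ be independent copies. By Eq. 9, the expectation in Eq. 10 is at most
$$2M^{1/q}\{(1+M)/L\}^{1-2/q}+E\big[(\boldsymbol x^T\boldsymbol z)^2I\{(\boldsymbol x^T\boldsymbol z)^2>\tau n_in_j\}\big].\tag{11}$$
Since $L$ is arbitrary, it is enough to show that the second term tends to zero for fixed $L$. Let $\boldsymbol\Psi_x=E\{(\boldsymbol x\otimes\boldsymbol x)(\boldsymbol x\otimes\boldsymbol x)^T\}$ and define $\boldsymbol\Psi_z$ likewise. Note that $|\boldsymbol x^T\boldsymbol x'|\le L\rho_i^{1/2}$.

*Case $q\ge3$.* We have $\mathrm{tr}(\boldsymbol\Psi_x^2)=E(\boldsymbol x^T\boldsymbol x')^4\le M(L\rho_i^{1/2})^{4-q}$, and similarly for $\boldsymbol z$. Hence
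$$E(\boldsymbol x^T\boldsymbol z)^4=\mathrm{tr}(\boldsymbol\Psi_x\boldsymbol\Psi_z)\le\{\mathrm{tr}(\boldsymbol\Psi_x^2)\mathrm{tr}(\boldsymbol\Psi_z^2)\}^{1/2}\le ML^{4-q}(\rho_i\rho_j)^{\gamma/2}.$$
The second term of Eq. 11 is at most this quantity divided by $\tau n_in_j$. It tends to zero by (A-v).

*Case $q\le8/3$.* For every value of $\boldsymbol x$,
$$E(|\boldsymbol x^T\boldsymbol x'|^{8/3}\mid\boldsymbol x)\le L(L\rho_i^{1/2})^{8/3-q}=:L_i.$$
Take independent copies $\boldsymbol x_{(1)},\dots,\boldsymbol x_{(4)}$ of $\boldsymbol x$, and let $e_l=(\boldsymbol x_{(l)}^T\boldsymbol x_{(l+1)})^2$ with indices modulo four. Hölder's inequality yields
$$\mathrm{tr}(\boldsymbol\Psi_x^4)=E(e_1e_2e_3e_4)\le\prod_{l=1}^4\Big\{E\prod_{l'\ne l}e_{l'}^{4/3}\Big\}^{1/4}\le L_i^3.$$
In the last step, each inner product over $l'$ runs along a path with three edges, and we integrate from one end of the path. The same bound holds for $\boldsymbol z$ with $L_j$. Therefore
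$$\begin{aligned}\theta&:=E\{(\boldsymbol x^T\boldsymbol z)^2(\boldsymbol z^T\boldsymbol x')^2(\boldsymbol x'^T\boldsymbol z')^2(\boldsymbol z'^T\boldsymbol x)^2\}=\mathrm{tr}(\boldsymbol\Psi_x\boldsymbol\Psi_z\boldsymbol\Psi_x\boldsymbol\Psi_z)\\&\le\{\mathrm{tr}(\boldsymbol\Psi_x^4)\mathrm{tr}(\boldsymbol\Psi_z^4)\}^{1/2}\le(L_iL_j)^{3/2}.\end{aligned}$$

The next step follows the Halász–Montgomery argument for large values; see Montgomery (1971). With $\phi(t)=t|t|$, we can write $E|\boldsymbol x^T\boldsymbol z|^3=E[\boldsymbol z^TE\{\boldsymbol x\phi(\boldsymbol x^T\boldsymbol z)\mid\boldsymbol z\}]$. We apply Schwarz's inequality first in $\boldsymbol z$ and then in $(\boldsymbol x,\boldsymbol x')$ to get
$$(E|\boldsymbol x^T\boldsymbol z|^3)^2\le E\|\boldsymbol z\|^2\,E\{\boldsymbol x^T\boldsymbol x'\,\phi(\boldsymbol x^T\boldsymbol z)\phi(\boldsymbol x'^T\boldsymbol z)\}\le\rho_j^{1/2}\{E(\boldsymbol x^T\boldsymbol x')^2\}^{1/2}\theta^{1/2}.$$
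Here $E(\boldsymbol x^T\boldsymbol x')^2\le1$, and by symmetry we may assume $\rho_j\le\rho_i$. The right side is then at most
$$(\rho_i\rho_j)^{1/4}(L_iL_j)^{3/4}=O\{(\rho_i\rho_j)^{5/4-3q/8}\}=O\{(\rho_i\rho_j)^{\gamma/2}\}.$$
The second term of Eq. 11 is at most $E|\boldsymbol x^T\boldsymbol z|^3/(\tau n_in_j)^{1/2}$. It tends to zero by (A-v). □

**Lemma 2** *Assume* (A-iii) *to* (A-v). *Then, $\sum_{s<t}\xi_{st}^2=1+o_p(1)$ and $\sum_{s<t}\xi_{st}\Rightarrow N(0,1)$.*

*Proof* We combine the usual martingale argument with a truncation. Let $v_s=\sum_{t\ne s}E(\xi_{st}^2\mid\boldsymbol u_s)$, so that $\sum_sE(v_s)=2$. For $s$ from $\pi_i$, Eq. 8 gives
$$v_s\le\frac4{n_i}\sum_{j=1}^kE(h_{ij}^2\mid\boldsymbol y_i=\boldsymbol u_s).$$
In particular, $P(v_s>\tau)\le4k/(n_i\tau)$. By Eqs. 9 and 10,
$$\sum_sE\{v_sI(v_s>\tau)\}+\sum_{s<t}E\{\xi_{st}^2I(\xi_{st}^2>\tau)\}\to0\tag{12}$$
for each $\tau>0$. Thus Eq. 12 also holds for some sequence $\tau=\tau_p\to0$, which we now fix. Put $\zeta_{st}=\xi_{st}I(\xi_{st}^2\le\tau,\ v_s\le\tau,\ v_t\le\tau)$. By Eq. 12,
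$$\sum_{s<t}E(\xi_{st}-\zeta_{st})^2=\sum_{s<t}E(\xi_{st}^2-\zeta_{st}^2)\to0.\tag{13}$$
Terms with disjoint index pairs are independent, so
$$\mathrm{Var}\Big(\sum_{s<t}\zeta_{st}^2\Big)\le\sum_{s<t}E(\zeta_{st}^4)+\sum_sE\{v_s^2I(v_s\le\tau)\}\le3\tau.$$
Together with Eq. 13, this proves the first claim.

For the second claim, we apply the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) to the martingale differences $X_t=\sum_{s<t}\xi_{st}$. It requires Lindeberg's condition, and that the sum of the conditional variances tends to one in probability.

Let $Y_t=\sum_{s<t}\{\zeta_{st}-E(\zeta_{st}\mid\boldsymbol u_t)\}$. Given $\boldsymbol u_t$, its summands are independent, centered and bounded by $2\tau^{1/2}$, with total variance at most $v_tI(v_t\le\tau)$. Hence $E(Y_t^4\mid\boldsymbol u_t)\le7\tau v_t$, so that $\sum_tE(Y_t^4)\le14\tau$. The same conditioning and Eq. 13 give $\sum_tE(X_t-Y_t)^2\to0$. Lindeberg's condition follows because, for every $\eta>0$,
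$$X_t^2I(|X_t|>2\eta)\le4Y_t^4/\eta^2+4(X_t-Y_t)^2.$$

The sum of the conditional variances equals $\sum_sv_s^++2\sum_{s<s'}G_{ss'}$, where
$$v_s^+=\sum_{t>s}E(\xi_{st}^2\mid\boldsymbol u_s),\qquad G_{ss'}=\sum_{t>s'}E(\xi_{st}\xi_{s't}\mid\boldsymbol u_s,\boldsymbol u_{s'}).$$
The $v_s^+$s are independent, with $0\le v_s^+\le v_s$ and $\sum_sE(v_s^+)=1$. The sum $\sum_sv_s^+I(v_s\le\tau)$ has variance at most $\tau$. Thus Eq. 12 gives $\sum_sv_s^+=1+o_p(1)$.

The $G_{ss'}$s are centered and uncorrelated. For $s$ from $\pi_i$ and $s'$ from $\pi_j$, $G_{ss'}$ is a linear combination of $\boldsymbol u_s^T\boldsymbol\Sigma_l\boldsymbol u_{s'}/F_l$, $l=1,\dots,k$, with coefficients bounded by $4/(n_in_j)^{1/2}$. Moreover,
$$E(\boldsymbol u_s^T\boldsymbol\Sigma_l\boldsymbol u_{s'}/F_l)^2=\frac{\mathrm{tr}(\boldsymbol\Sigma_i\boldsymbol\Sigma_l\boldsymbol\Sigma_j\boldsymbol\Sigma_l)}{F_iF_jF_l^2}\le\frac{\lambda_{l1}^2}{F_l^2}\to0$$
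by (A-iii). Hence $\sum_{s<s'}G_{ss'}=o_p(1)$, and both requirements are met. □

**Lemma 3** *For any populations with finite second moments,*
$$(\widehat K/K)^{1/2}=\Big(\sum_{s<t}\xi_{st}^2\Big)^{1/2}+o_p(1).$$

*Proof* By the definition of $\widehat K$, we have $\widehat K/K=\sum_{s<t}\hat\xi_{st}^2$. Here, $\hat\xi_{st}$ is obtained from $\xi_{st}$ by replacing $\boldsymbol u_s$ with $\tilde{\boldsymbol u}_s=\{l/(l-1)\}^{1/2}(\boldsymbol u_s-\bar{\boldsymbol u})$, where $\bar{\boldsymbol u}$ is the mean over a set of $l$ observations containing the $s$th. The vector $\boldsymbol u_t$ is replaced in the same way, using a disjoint set of $l'$ observations. The two sets are either the two parts of one sample or two whole samples.

We have $\mathrm{Var}(\tilde{\boldsymbol u}_s)=\mathrm{Var}(\boldsymbol u_s)$ and $\mathrm{Cov}(\tilde{\boldsymbol u}_s,\boldsymbol u_s)=(1-1/l)^{1/2}\mathrm{Var}(\boldsymbol u_s)$. Since the two sets are independent,
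$$E(\hat\xi_{st}-\xi_{st})^2=2\{1-(1-1/l)^{1/2}(1-1/l')^{1/2}\}E(\xi_{st}^2).$$
The sum over $s<t$ is $O(1/\min_in_i)$. The triangle inequality for the Euclidean norm completes the proof. □

*Proofs of Theorem 3 and Corollary 1* Theorem 3 follows from Eq. 8 and Lemmas 2 and 3. For the corollary, write $\widehat T_{\mathbf n}-\|\boldsymbol\mu\|^2=U+2\boldsymbol\mu^T(\boldsymbol T_{\mathbf n}-\boldsymbol\mu)$. The last term has mean zero and variance $4\sum_ib_i^2\boldsymbol\mu^T\boldsymbol\Sigma_i\boldsymbol\mu/n_i=o(K)$. □

*Proof of Theorem 5* Averaging over $\ell$ in Eq. 4 shows that $\boldsymbol w$ is symmetric with covariance matrix $\boldsymbol I_r$, whatever $A$ and $B$ are.

We first recall a standard fact. Let $R$ be a quadratic form on $V$. Its radical $V_0$ is the set of vectors orthogonal to all of $V$ under its polar form. Let $\nu=\#V_0$. Expanding the square gives
$$\Big\{r^{-1/2}\sum_{v\in V}(-1)^{R(v)+\ell(v)}\Big\}^2=\sum_{v\in V_0}(-1)^{R(v)+\ell(v)+\ell(0)}.\tag{14}$$
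Since $R$ is linear on $V_0$, for a uniformly chosen affine $\ell$ this equals $\nu$ with probability $1/\nu$ and is zero otherwise. Given the labels $a,a'$ of $\boldsymbol w,\boldsymbol w'$, Eq. 14 describes $g^2$ with $R=Q_a+Q_{a'}$, and $h^2$ with $R=Q_a+Q_{a'}+Q_0$. Let $\nu_g(a,a')$ and $\nu_h(a,a')$ be the sizes of these two radicals.

The form $\beta$ is nondegenerate. Indeed, $\beta(x,y)=\mathrm{Tr}[\{x+\mathrm{Tr}(x)\}y]$ vanishes for all $y$ only if $x=\mathrm{Tr}(x)\in\{0,1\}$. Since $d$ is even, $\mathrm{Tr}(1)=0$, so $x=0$.

We now choose $A$ and $B$ independently and uniformly at random.

*The radical for $g$.* Let $a\ne a'$. Then $\Lambda=(aA+B,\ a'A+B)$ is a uniformly random linear map from $V$ to $\mathbb F^2$. The polar form of $Q_a+Q_{a'}$ is the pullback under $\Lambda$ of the nondegenerate form $\beta\oplus\beta$.

Fix $v\ne0$ and extend it to a basis of $V$. We have $\Lambda v=0$ with probability $2^{-2d}$. Given any nonzero value of $\Lambda v$, the images of the other $c-1$ basis vectors are all orthogonal to it with probability $2^{1-c}$. Since $c\le2d$,
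$$E_{A,B}\{\nu_g(a,a')\}\le1+2^c(2^{-2d}+2^{1-c})\le4.\tag{15}$$

*The radical for $h$.* Let $a,a'$ be arbitrary. For $x,y\in\mathbb F$, polarization gives
$$Q(ax+y)+Q(a'x+y)+Q(y)=Q\{(a+a')x+y\}+\beta(ax,a'x),$$
and
$$\beta(ax,a'x)=\mathrm{Tr}(aa'x^2)+\mathrm{Tr}(ax)\mathrm{Tr}(a'x).$$
In characteristic two, $\mathrm{Tr}(aa'x^2)$ is additive in $x$, so it does not contribute to the polar form. Define the linear map
$$\Theta v=\big((a+a')Av+Bv,\ \mathrm{Tr}(aAv),\ \mathrm{Tr}(a'Av)\big)\in\mathbb F\times\mathbb F_2^2.$$
The polar form of $Q_a+Q_{a'}+Q_0$ is then the pullback under $\Theta$ of the polar form of $(y,t_1,t_2)\mapsto Q(y)+t_1t_2$, which is nondegenerate. So the radical contains $\ker\Theta$, and equals it when $\Theta$ is onto. It follows that
$$\nu_h(a,a')\ge2^{c-d-2}=m\quad\text{for all }A,B,a,a',\tag{16}$$
with equality when $\Theta$ is onto.

If $a$ and $a'$ are distinct and nonzero, the map $(x,y)\mapsto((a+a')x+y,\mathrm{Tr}(ax),\mathrm{Tr}(a'x))$ is onto. In that case $\Theta$ is a uniformly random linear map. By a union bound over the nonzero linear functionals on $\mathbb F\times\mathbb F_2^2$, it fails to be onto with probability at most $2^{d+2-c}=1/m$. The remaining pairs $(a,a')$ form a proportion at most $3\cdot2^{-d}\le1/m$.

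*The choice of $(A,B)$.* Let $\bar\nu$ be the average of $\nu_g(a,a')$ over $a\ne a'$, and let $f$ be the proportion of all pairs with $\nu_h(a,a')\ne m$. By Eq. 15 and the last paragraph, $E_{A,B}(\bar\nu/4+mf/2)\le2$. Hence we can fix $(A,B)$ with $\bar\nu\le8$ and $f\le4/m$.

Assertion (ii) now follows from Eqs. 14 and 16. For (i), Eq. 14 gives $E(|g|^q\mid a,a')=\nu_g^{q/2-1}\le\nu_g$, so the pairs $a\ne a'$ contribute at most $8$. The event $a=a'$ has probability $4m/r$, and on it $\nu_g=r$. It therefore contributes $4mr^{q/2-2}$. □

*Proof of Theorem 6* Let $\omega\ge0$ denote the limit of $n_1n_2/m$. Note that $m\to\infty$, $r\to\infty$ and $n_1/m\to0$. Let $\boldsymbol w_s$ ($s\le n_1$) and $\boldsymbol w_t'$ ($t\le n_2$) generate the two samples. Put $H_{st}=\boldsymbol w_s^T\boldsymbol D\boldsymbol w_t'/r^{1/2}$ and
$$U_1=\Big\{r\binom{n_1}2\Big\}^{-1/2}\sum_{s<s'}\boldsymbol w_s^T\boldsymbol w_{s'},$$
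and define $U_2$ likewise from the $\boldsymbol w_t'$s.

Each population satisfies (A-iii), and (A-iv) with $q=3$ and $M=9$. Lemma 2 with $k=1$ thus gives $U_i\Rightarrow N(0,1)$, and shows that the sum of the squared terms of $U_i$ is $1+o_p(1)$. Since $K/r\to8$, Eq. 8 yields
$$\begin{aligned}\frac U{K^{1/2}}&=\frac{U_1+U_2}2+\frac{\sum_{s,t}H_{st}}{(2n_1n_2)^{1/2}}+o_p(1),\\ \sum_{s<t}\xi_{st}^2&=\frac12+\frac{\sum_{s,t}H_{st}^2}{2n_1n_2}+o_p(1).\end{aligned}\tag{17}$$
If $\omega=0$, Eq. 3 shows that all $H_{st}$s vanish with probability tending to one. The last assertion then follows from Lemma 3. From now on, let $\omega>0$.

*The Poisson limit.* Let $P_*$ denote probability conditional on the first sample. Let $\mathcal N$ be the set of $\boldsymbol v$ in the support of $\boldsymbol w$ such that $\boldsymbol w_s^T\boldsymbol D\boldsymbol v\ne0$ for some $s$. Let $\mathcal N_\pm$ be the subset where exactly one of these products is nonzero and it equals $\pm(mr)^{1/2}$. Put $\epsilon=P_*(\boldsymbol w'\in\mathcal N)$ and $\epsilon_\pm=P_*(\boldsymbol w'\in\mathcal N_\pm)$.

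By symmetry, $\epsilon_+=\epsilon_-$. From Eq. 3 and Theorem 5(ii),
$$2\epsilon_+\le\epsilon\le\frac{n_1}m,\qquad E(2\epsilon_+)\ge\frac{n_1}m\Big(1-\frac4m\Big)\Big(1-\frac{n_1}m\Big).$$
Hence $n_2\epsilon_\pm\to\omega/2$ and $n_2(\epsilon-2\epsilon_+)\to0$ in mean. Let $J_\pm=\#\{t:\boldsymbol w_t'\in\mathcal N_\pm\}$. These are multinomial counts under $P_*$, so their conditional law converges in probability to that of $(N_+,N_-)$. In particular, they are asymptotically independent of $U_1$. Also, with probability tending to one,
$$\sum_{s,t}H_{st}=m^{1/2}(J_+-J_-),\qquad\sum_{s,t}H_{st}^2=m(J_++J_-).\tag{18}$$

*Independence from $U_2$.* Put $\tilde{\boldsymbol w}_t=\boldsymbol w_t'$ if $\boldsymbol w_t'\notin\mathcal N$. Otherwise, draw $\tilde{\boldsymbol w}_t$ independently from the law of $\boldsymbol w$ conditioned on the complement of $\mathcal N$. Define $\widetilde U_2$ from the $\tilde{\boldsymbol w}_t$s. Under $P_*$, $\widetilde U_2$ is independent of $(J_+,J_-)$.

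Since $\mathcal N=-\mathcal N$, the pairs $(\boldsymbol w_t',\tilde{\boldsymbol w}_t)$ are i.i.d. and symmetric under $P_*$. The differences $(\boldsymbol w_t'^T\boldsymbol w_{t'}'-\tilde{\boldsymbol w}_t^T\tilde{\boldsymbol w}_{t'})/r^{1/2}$, $t<t'$, are therefore orthogonal. Each vanishes unless one of its two vectors was redrawn. For every $\boldsymbol v\in\{-1,1\}^r$,
$$E(\boldsymbol v^T\boldsymbol w_t')^2=r,\qquad E_*(\boldsymbol v^T\tilde{\boldsymbol w}_t)^2\le r/(1-\epsilon).$$
So each difference has second moment $O(\epsilon)$, and $E(U_2-\widetilde U_2)^2=O(n_1/m)\to0$.

Let $\Xi$ be any function of $(U_1,J_+,J_-)$ with $|\Xi|\le1$. For every real $x$,
$$E(e^{\mathrm ixU_2}\Xi)=E\{E_*(e^{\mathrm ix\widetilde U_2})\,\Xi\}+o(1)=E(e^{\mathrm ixU_2})E(\Xi)+o(1),$$
where the last step uses the independence of $U_2$ from the first sample. Thus $(U_1,U_2,J_+,J_-)$ converges to a vector with independent components. Equations 17 and 18 and Lemma 3 give the stated joint limit.

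*Non-normality.* The limit of $U/K^{1/2}$ has fourth cumulant $1/(4\omega)>0$. With $N=N_++N_-$, the limit of $U/\widehat K^{1/2}$ is
$$Z_\omega=\frac{\omega^{1/2}Z+N_+-N_-}{(\omega+N)^{1/2}}.$$
Given $N$, the difference $N_+-N_-$ is a sum of $N$ independent symmetric signs. Therefore
$$E(Z_\omega^2)=1,\qquad E(Z_\omega^4)=3-2E\{N/(\omega+N)^2\}<3.\tag{19}$$
Hence neither limit is normal. □

*Proof of Theorem 7* Let $\boldsymbol E_1$ and $\boldsymbol E_2$ consist of the first $r$ and the next $r$ columns of $\boldsymbol I_p$. For an orthogonal matrix $\boldsymbol G$, take the first sample to be $\boldsymbol G\boldsymbol E_1\boldsymbol w_s$, $s\le n_1$. Take the second sample to be $\boldsymbol G\boldsymbol E_1\boldsymbol D\boldsymbol w_t'$ in model 0 and $\boldsymbol G\boldsymbol E_2\boldsymbol D\boldsymbol w_t'$ in model 1, $t\le n_2$. By Eq. 2, the two models belong to $\mathcal P_0$ and $\mathcal P_1$, respectively, for every $\boldsymbol G$.

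Let $\mathcal E$ be the event that $\boldsymbol w_s^T\boldsymbol D\boldsymbol w_t'=0$ for all $s,t$. Conditioning on the $\boldsymbol w_s$s and using Eq. 3 gives $P(\mathcal E)\ge(1-n_1/m)^{n_2}$. On $\mathcal E$, the $n_1+n_2$ data vectors have the same Gram matrix in the two models. One configuration is then an orthogonal transformation of the other.

Now draw $\boldsymbol G$ independently from the Haar measure. Given any values of the $\boldsymbol w_s$s and $\boldsymbol w_t'$s in $\mathcal E$, the data have the same law in both models. Hence the two error probabilities of $\varphi$, averaged over $\boldsymbol G$, sum to at least $P(\mathcal E)$. Each supremum is at least the corresponding average. □

*Proof of Theorem 4* Since $\rho_i\le p$, (i) implies (A-v). Theorem 3 then gives (ii) to (iv).

Suppose that (i) fails. After relabeling, $n_1n_2\le c_0p^\gamma$ along a subsequence, for some constant $c_0$. Let $m$ be the largest power of two not exceeding $n_1n_2/(12c_0)$. Then $m\le p^\gamma/12$ and, along a further subsequence, $n_1n_2/m\to\omega\in[12c_0,24c_0]$. Choose $r$ as in Section 4. Outside this subsequence, let all populations be standard normal. Normal populations satisfy (A-iv) with $M=9$, because for them $E(h_{ii}^4)=3+6\,\mathrm{tr}(\boldsymbol\Sigma_i^4)/F_i^4\le9$.

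First let $k=2$. By Eq. 2, the populations in Eq. 5 give a member of $\mathcal C$. By Theorem 6, this member violates (ii) and (iii).

For (iv), multiply the $i$th population in $\mathcal P_0$ and $\mathcal P_1$ by the known number $n_i^{1/2}/b_i$. Then $K/r\to8$ on $\mathcal P_0$ and $K/r\to4$ on $\mathcal P_1$. Given any estimator $\widetilde K$, apply Theorem 7 to $\varphi=I(\widetilde K<6r)$. The lower bound $(1-n_1/m)^{n_2}$ tends to $e^{-\omega}$. So, for each large $p$ in the subsequence, some pair in $\mathcal P_0\cup\mathcal P_1$ makes $\varphi$ err with probability at least $e^{-\omega}/3$. These pairs form a member of $\mathcal C$ for which $\widetilde K/K$ does not tend to one in probability.

For $k\ge3$, let $\pi_3,\dots,\pi_k$ be $N_p(\boldsymbol0,\eta_p\boldsymbol I_p)$, with $\eta_p>0$ so small that the terms of $K$ involving them are $o(r)$. By Chebyshev's and Markov's inequalities, these populations change $U$ by $o_p(r^{1/2})$ and $\widehat K$ by $o_p(r)$. Their samples have one fixed law, so in Theorem 7 they merely randomize the test. The preceding arguments therefore apply unchanged. □

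*Proof of Corollary 2* When $\boldsymbol\mu=\boldsymbol0$, we have $\widehat T_{\mathbf n}=U$, so the first assertion follows from Theorem 4.

If (i) fails, take the member used against (iii) above, with all means zero. Along a subsequence, the size tends to $P(Z_\omega>z_\alpha)$. The function $\Delta(z)=P(Z_\omega>z)-P(Z>z)$ is continuous. By the symmetry of $Z_\omega$ and Eq. 19, $\int_0^\infty z\Delta(z)\,dz=0$, while $\Delta$ is not identically zero on $(0,\infty)$. Hence $\Delta(z)>0$ for some $z>0$. We choose $\alpha$ with $z_\alpha=z$. □

*Proof of Corollary 3* Write $z=z_{\alpha/2}$.

(i) Equation 6 gives $n_i\ge\sqrt2zb_i^2F_i/\delta$. Thus $n_i/\rho_i^{\gamma/2}\to\infty$ for each $i$, and (A-v) holds. As in Aoshima and Yata (2015), Schwarz's inequality and Eq. 6 give
$$K^{1/2}\le\sqrt2\sum_ib_i^2F_i/(n_i-1)\le\delta/z.$$
The claim follows from Theorem 3.

(ii) For large $p$, let $r=p$ and let $m$ be the largest power of four not exceeding $p^\gamma/4$. Take the populations $\boldsymbol w$ and $\boldsymbol D\boldsymbol w$, which satisfy (A-iv) by Eq. 2. Put $\delta=4z^2(p/m)^{1/2}$, which has exact order $p^{(1-\gamma)/2}$.

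Then $C_1=C_2=(m/2)^{1/2}/z+1$. Since $\gamma>0$, we have $n_i\to\infty$, $n_1n_2/m\to\omega=1/(2z^2)$ and $\delta/K^{1/2}\to z$. By Theorem 6,
$$P(|U|>\delta)\to P\{|Z+\sqrt2z(N_+-N_-)|>\sqrt2z\}\ge\tfrac12P(N_++N_-=1)=\tfrac12\omega e^{-\omega}.$$
This is Eq. 7. □
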